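# A Short Route to the Breakdown Points of Tyler's Scatter Functional and Related M-Functionals

Claude

*Autonomous unpublished manuscript*

Running title: *A Short Route to Breakdown Points*

**ABSTRACT.** Dümbgen & Tyler (2005) determined the contamination breakdown points of Tyler's M-functional of scatter and of its symmetrized version, at every distribution on $\mathbb R^q$, $q\ge2$, for which these functionals are well defined. They also described the contaminations that cause breakdown at the critical level. If hyperplanes carry no mass, the two breakdown points are $1/q$ and $1-\sqrt{1-1/q}$. We give a short, self-contained proof of both theorems in full. It rests on one scalar identity and Fatou's lemma, and it does not use weak continuity of the functional. Existence of the functional follows from the same argument, and the symmetrized case is deduced from the unsymmetrized one. The method also gives the breakdown points of the multivariate t M-functionals of location and scatter, wherever they are well defined, for all real degrees of freedom $\nu\ge1$.

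*Keywords and phrases:* breakdown point, coplanar contamination, Fatou's lemma, M-functional, scatter matrix, symmetrization, t-distribution.

## 1 Introduction

Multivariate M-estimates of scatter go back to Maronna (1976), who observed that in dimension $q$ they tolerate a fraction of contamination of order $1/q$ at most. Tyler (1986) computed finite sample breakdown points for a class of monotone M-estimates, at data in general position. For the scatter functional of Tyler (1987), the exact answer at general distributions is due to Dümbgen & Tyler (2005), referred to below as DT. Their Theorem 3 gives the breakdown point and identifies all sequences of contaminations that cause breakdown at that level. Their Theorem 6 does the same for the symmetrized functional of Dümbgen (1998).

The proofs in DT, the only proofs of the full statements known to us, have several layers. They take existence and weak continuity of the functional from Kent & Tyler (1988) and Dümbgen (1998), and then study the functional on weakly compact sets of distributions. For the symmetrized functional they also classify all weak limits of certain distributions of differences, by compactifying $\mathbb R^q$ and treating each atom separately. Dümbgen, Pauly & Schweizer (2015) later gave new proofs of existence and continuity, based on the geodesic convexity found by Auderset, Mazza & Ruh (2005) and Wiesel (2012).

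The present proof needs no continuity theorem, no convexity and no classification of limits. The estimating equation says that certain nonnegative functions, one for each subspace, have mean one. If a sequence of solutions degenerates, we take the subspace at a diverging eigenvalue gap and apply Fatou's lemma to the *uncontaminated* distribution, which is fixed. The resulting inequality gives existence of the functional, the lower bound for the breakdown point, and the necessary condition for breakdown at the critical level. We also keep the mass at the origin instead of conditioning it away. The relevant quantities are then linear in the distribution, and symmetrization amounts to replacing $1-\epsilon$ by $(1-\epsilon)^2$.

Several ingredients are not new. The closest precursor is the proof of Lemma 3.2 in Tyler (1986), where the estimating equation of a finite sample is projected onto the null space of a limiting matrix. The trace argument showing that the existence condition is necessary is classical; see, for example, Franks & Moitra (2020, Appendix D). We differentiate the usual likelihood criteria along matrix exponentials, as in the papers on geodesic convexity just cited. Expanding the symmetrized distribution as a mixture is also the first step in DT. For finite point sets, Artstein-Avidan, Kaplan & Sharir (2020) bound the associated scaling under a quantitative subspace condition. What we contribute is the short derivation.

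Section 2 treats Tyler's functional, section 3 its symmetrized version, and section 4 the t M-functionals. We do not revisit the supplementary results of DT on finite samples or on restricted classes of contaminations. All proofs are in the appendix, and none relies on a result from the papers above.

## 2 Tyler's scatter functional

Let $q\ge2$, and let $\mathbb M^+$ be the set of symmetric positive definite $q\times q$ matrices. For $M\in\mathbb M^+$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_q$, put $c(M):=\lambda_1/\lambda_q$ and $\|x\|_M:=\|M^{-1/2}x\|$. Let $\mathcal V$ be the set of linear subspaces $V\subset\mathbb R^q$ with $1\le\dim V<q$. We write $d$ for $\dim V$, and $\pi_V$ for the orthogonal projection onto $V$.

For a distribution $Q$ on $\mathbb R^q$, Tyler's equation is
$$
\int_{x\ne0}(q\,uu^\top-I)\,Q(dx)=0,\qquad u:=M^{-1/2}x/\|x\|_M. \tag{1}
$$
If there is exactly one solution $M\in\mathbb M^+$ with $\det M=1$, we call it $\Sigma(Q)$. Otherwise $\Sigma(Q):=0$, and $c(0):=\infty$. Multiplying (1) on both sides by $M^{1/2}$ shows that it is equivariant: for nonsingular $B$, the matrix $M$ is a solution for $Q$ if, and only if, $BMB^\top$ is a solution for the image of $Q$ under $B$.

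Let $\mathcal U(P,\epsilon)$ be the set of all mixtures $(1-\epsilon)P+\epsilon H$. The breakdown point $\epsilon(P)$ is the supremum of those $\epsilon$ for which $c(\Sigma(\cdot))$ is bounded on $\mathcal U(P,\epsilon)$. This agrees with the definition in DT. Indeed, for matrices with determinant one, the statements $c\to\infty$, $\lambda_1\to\infty$ and $\lambda_q\to0$ are equivalent.

Everything will be expressed through the numbers
$$
\kappa_V(Q):=Q\{0\}+\frac{q}{q-d}\,Q(\mathbb R^q\setminus V),\qquad V\in\mathcal V,
$$
which are linear in $Q$. Write $Q_o:=Q(\,\cdot\mid x\neq0)$. Then $\kappa_V(Q)>1$ means that $Q\ne\delta_0$ and $Q_o(V)<d/q$. The following criterion is known (Kent & Tyler, 1988; Dümbgen, 1998), but we shall prove it along the way.

**Proposition 1** *$\Sigma(Q)\in\mathbb M^+$ if, and only if,*
$$
\kappa_V(Q)>1\quad\text{for all }V\in\mathcal V. \tag{2}
$$

Suppose that $P$ satisfies (2). Define
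$$
\kappa(P):=\min_{V\in\mathcal V}\kappa_V(P),\qquad 
\beta(P_o):=\min_{V\in\mathcal V}\frac{d/q-P_o(V)}{1-P_o(V)} .
$$
The minima are attained, as shown in the appendix. Since $\kappa_V(P)=P\{0\}+(1-P\{0\})/(1-b)$, where $b$ is the fraction displayed above, both have the same set of minimizers. We denote this set by $\mathcal V(P)$. Moreover,
$$
\kappa(P)=\frac{1-P\{0\}\beta(P_o)}{1-\beta(P_o)}. \tag{3}
$$

Let $\Pi H$ be the distribution of $\pm x/\|x\|$, where $x\sim H_o$ and the sign is independent and uniform. Here and below, a conditional distribution given a null event is chosen arbitrarily. Cluster points refer to weak convergence. The next result is Theorem 3 of DT.

**Theorem 2** *Suppose that $\Sigma(P)\in\mathbb M^+$.*

*(a) The breakdown point is*
$$
\epsilon(P)=1-\frac1{\kappa(P)}=\frac{(1-P\{0\})\beta(P_o)}{1-P\{0\}\beta(P_o)} .
$$
*It equals $\beta(P)$ if $P\{0\}=0$, and $1/q$ if $P(V)=0$ for all $V\in\mathcal V$.*

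*(b) Let $\epsilon=\epsilon(P)$. Then $\Sigma((1-\epsilon)P+\epsilon H)=0$ if, and only if, $H\{0\}=0$ and $H(V)=1$ for some $V\in\mathcal V(P)$. Further, let $Q_k=(1-\epsilon)P+\epsilon H_k$ with $\Sigma(Q_k)\in\mathbb M^+$. Then $c(\Sigma(Q_k))\to\infty$ if, and only if,*

*(i) $H_k\{0\}\to0$, and*

*(ii) each cluster point of $(\Pi H_k)_k$ is supported by some $V\in\mathcal V(P)$.*

The proof uses the functions
$$
f_{V,M}(x):=\frac q{q-d}\,\frac{\min_{v\in V}\|x-v\|_M^2}{\|x\|_M^2}\quad(x\ne0),\qquad f_{V,M}(0):=1,
$$
and $f_V:=f_{V,I}$. Up to a constant, $f_{V,M}(x)$ is the squared sine of the angle between $x$ and $V$ in the norm $\|\cdot\|_M$. For $x\neq0$,
$$
f_{V,M}(x)-1=u^\top Au,\qquad A:=\frac q{q-d}\,\pi_{(M^{-1/2}V)^\perp}-I, \tag{4}
$$
and $\operatorname{trace}A=0$. Hence every solution $M$ of (1) satisfies
$$
\int f_{V,M}\,dQ=1\quad\text{for all }V\in\mathcal V. \tag{5}
$$

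This identity explains the formula for $\epsilon(P)$. Suppose that $M$ degenerates and $V$ is spanned by the eigenvectors above a diverging gap. Then every point outside $V$ becomes nearly orthogonal to $V$ in the norm $\|\cdot\|_M$. So $P$ alone contributes at least $(1-\epsilon)\kappa_V(P)$ to (5) in the limit. This is impossible for $\epsilon<1-1/\kappa(P)$. At the critical level it forces the contribution of $H$ to vanish.

## 3 The symmetrized functional

Let $x,x'\sim P$ be independent, and let $\widetilde P$ be the distribution of $x-x'$. Put
$$
\delta(P):=\widetilde P\{0\}=\sum_xP\{x\}^2,\qquad P\ominus P:=(\widetilde P)_o .
$$
The symmetrized functional is $\Sigma_{\rm s}(P):=\Sigma(P\ominus P)$. Since (1) ignores the origin, it equals $\Sigma(\widetilde P)$. Its breakdown point $\epsilon_{\rm s}(P)$ is defined as before. The next result is Theorem 6 of DT.

**Theorem 3** *Suppose that $\Sigma_{\rm s}(P)\in\mathbb M^+$.*

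*(a) The breakdown point is*
$$
\epsilon_{\rm s}(P)=1-\kappa(\widetilde P)^{-1/2}
=1-\sqrt{\frac{1-\beta(P\ominus P)}{1-\delta(P)\beta(P\ominus P)}} .
$$
*It equals $1-\sqrt{1-\beta(P\ominus P)}$ if $P$ has no atoms, and $1-\sqrt{1-1/q}$ if $P$ vanishes on all affine hyperplanes.*

*(b) Let $\epsilon=\epsilon_{\rm s}(P)$. Then $\Sigma_{\rm s}(Q)\in\mathbb M^+$ for all $Q\in\mathcal U(P,\epsilon)$. For $Q_k=(1-\epsilon)P+\epsilon H_k$, we have $c(\Sigma_{\rm s}(Q_k))\to\infty$ if, and only if,*

*(i) $\max_xH_k\{x\}\to0$,*

*(ii) $\|y_k\|\to\infty$ in probability, where $y_k\sim H_k$, and*

*(iii) for each cluster point of the pairs $(\Pi H_k,\Pi(H_k\ominus H_k))$, both components are supported by one and the same $V\in\mathcal V(P\ominus P)$.*

A pair of observations is uncontaminated with probability $(1-\epsilon)^2$, so Theorem 2 can be applied to $\widetilde P$. The one additional step concerns (ii). If $x-y$ and $x'-y$ both make a small angle with $V$ while $x-x'$ stays away from $V$, then $y$ must be far away. Inequality (13) makes this precise.

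## 4 The t M-functionals

For $\nu>0$, the t M-functional of scatter about the origin is the solution $M\in\mathbb M^+$ of
$$
(q+\nu)\int\frac{ww^\top}{\nu+\|w\|^2}\,Q(dx)=I,\qquad w:=M^{-1/2}x. \tag{6}
$$
The t M-functional of location and scatter is the solution $(m,M)\in\mathbb R^q\times\mathbb M^+$ of
$$
\int\omega\,(x-m)\,Q(dx)=0,\qquad\int\omega\,(x-m)(x-m)^\top Q(dx)=M, \tag{7}
$$
where $\omega:=(q+\nu)/(\nu+\|x-m\|_M^2)$.

The two problems can be stated together. For (6), let $\nu>0$ and let $\mathcal L$ be the set of proper linear subspaces of $\mathbb R^q$, including $\{0\}$. For (7), let $\nu\ge1$ and let $\mathcal L$ be the set of proper affine subspaces, including single points. The existence criterion is again known (Kent & Tyler, 1991; Dudley, Sidenko & Wang, 2009; DT).

**Proposition 4** *In either problem there is exactly one solution if, and only if,*
$$
Q(L)<\frac{\dim L+\nu}{q+\nu}\quad\text{for all }L\in\mathcal L. \tag{8}
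$$

The breakdown point is now the supremum of those $\epsilon$ for which every $Q\in\mathcal U(P,\epsilon)$ has a unique solution and these solutions stay in a compact subset of $\mathbb M^+$, or of $\mathbb R^q\times\mathbb M^+$, respectively.

**Theorem 5** *Consider (6) with $\nu>0$, or (7) with $\nu\geq1$, and suppose that $P$ satisfies (8). The breakdown point at $P$ is*
$$
\min\Big\{\frac1{q+\nu},\ \inf_{L\in\mathcal L}\beta_L\Big\},\qquad
\beta_L:=\frac{(\dim L+\nu)/(q+\nu)-P(L)}{1-P(L)} .
$$
*If $\nu\ge1$ and $P$ vanishes on $\mathcal L$, it equals $1/(q+\nu)$.*

For integer $\nu$ this is Theorems 9(a) and 11(a) of DT. Their section 4.1 indicates how other values of $\nu$ could be reached from the finite sample results of Tyler (1986). The proof below does not distinguish integer values.

## Appendix

Convergence of subspaces means convergence of their orthogonal projections, so the subspaces of a given dimension form a compact set. If $V_k\to V$ and $x\notin V$, then eventually $x\notin V_k$. By Fatou's lemma, $V\mapsto\kappa_V(P)$ is lower semicontinuous, and hence it attains its minimum.

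We call $V\in\mathcal V$ *leading* for $M$ if $\gamma:=\lambda_d/\lambda_{d+1}>1$ and $V$ is spanned by the eigenvectors belonging to $\lambda_1,\dots,\lambda_d$. The number $\gamma$ is its *gap*.

**Lemma 6** *Let $V\in\mathcal V$, $M\in\mathbb M^+$, and let $W:=MV^\perp$ be the orthogonal complement of $V$ with respect to $\|\cdot\|_M$.*

*(a) $\int f_{V,M}\,dQ\le\kappa_V(Q)$, with equality if, and only if, $Q(V\cup W)=1$. If $Q$ satisfies (2), then $Q(V\cup W)<1$.*

*(b) $f_{V,M}\le c(M)f_V$.*

*(c) If $V$ is leading for $M$ with gap $\gamma$, and $x=a+b\ne0$ with $a\in V$ and $b\in V^\perp$, then*
$$
f_{V,M}(x)\ \ge\ \frac q{q-d}\,\frac{\gamma\|b\|^2}{\|a\|^2+\gamma\|b\|^2}\ \ge\ f_V(x).
$$
*The second inequality is strict unless $x\in V\cup V^\perp$.*

**Proof of Lemma 6.** The function $f_{V,M}$ is $1$ at the origin and $0$ on $V\setminus\{0\}$. Outside $V$ it is at most $q/(q-d)$, with equality exactly on $W\setminus\{0\}$. This proves the first claim of (a). Under (2), $Q_o(V)+Q_o(W)<d/q+(q-d)/q=1$, which proves the second.

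Part (b) follows from $\|x\|^2/\lambda_1\le\|x\|_M^2\le\|x\|^2/\lambda_q$.

In (c), the squared sine equals $\|b\|_M^2/(\|a\|_M^2+\|b\|_M^2)$, where $\|a\|_M^2\le\|a\|^2/\lambda_d$ and $\|b\|_M^2\ge\|b\|^2/\lambda_{d+1}$. This gives the first inequality. The middle expression equals $f_V(x)$ at $\gamma=1$, and it is strictly increasing in $\gamma$ if $a,b\ne0$. ∎

The next lemma is the main step.

**Lemma 7** *Let $Q_k=(1-\epsilon)P+\epsilon H_k$ and $M_k\in\mathbb M^+$. Suppose that $\int f_{V,M_k}\,dQ_k\le1$ whenever $V$ is leading for $M_k$. If $c(M_k)$ is unbounded, then for some $V\in\mathcal V$,*
$$
(1-\epsilon)\,\kappa_V(P)+\epsilon\liminf_{k\to\infty}\int f_V\,dH_k\ \le\ 1. \tag{9}
$$

**Proof of Lemma 7.** The number $c(M_k)$ is the product of the $q-1$ ratios of consecutive eigenvalues. So, along a subsequence, there are leading subspaces $V_k$ of a fixed dimension $d$ whose gaps tend to infinity and which converge to some $V\in\mathcal V$. By assumption,
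$$
(1-\epsilon)\int f_{V_k,M_k}\,dP+\epsilon\int f_{V_k,M_k}\,dH_k\le1 .
$$
If $x\notin V$, then $\operatorname{dist}(x,V_k)\to\operatorname{dist}(x,V)>0$, and Lemma 6.c gives $f_{V_k,M_k}(x)\to q/(q-d)$. Also $f_{V_k,M_k}(0)=1$. By Fatou's lemma, the lower limit of the first integral is at least $\kappa_V(P)$. In the second integral, $f_{V_k,M_k}\ge f_{V_k}$ by Lemma 6.c, and $f_{V_k}\to f_V$ uniformly. This proves (9). ∎

**Proof of Proposition 1.** *Necessity.* Let $\Sigma(Q)\in\mathbb M^+$. By equivariance we may assume $\Sigma(Q)=I$. By (5) and Lemma 6.a, $\kappa_V(Q)\ge1$, and equality would imply $Q(V\cup V^\perp)=1$. In that case replacing $I$ by $s\pi_V+t\pi_{V^\perp}$, with $s,t>0$, would leave $u$ unchanged almost surely. This contradicts uniqueness.

*Uniqueness under (2).* By equivariance, suppose that $I$ and $M\ne I$ are solutions with determinant one. Then $M$ has a leading subspace $V$. The functions $f_{V,M}\ge f_V$ both have integral one, so Lemma 6.c gives $Q(V\cup V^\perp)=1$. This contradicts Lemma 6.a.

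*Existence under (2).* Let $M_k$ minimize the continuous function
$$
\ell(M):=\int_{x\ne0}\log\big(\|x\|_M^2/\|x\|^2\big)\,Q(dx)
$$
over the compact set $C_k:=\{M\in\mathbb M^+:\det M=1,\ c(M)\le k\}$. For symmetric $A$ with trace zero, the curve $M_k^{1/2}e^{tA}M_k^{1/2}$ has determinant one. The derivative of $\ell$ along it at $t=0$ is
$$
-\int_{x\ne0}u^\top Au\;Q(dx), \tag{10}
$$
with $u$ computed at $M_k$. Differentiation under the integral is allowed because the derivative of the integrand is bounded.

Let $V$ be leading for $M_k$, and take $A$ from (4). The curve then multiplies the eigenvalues on $V$ by $e^{-t}$ and the smaller ones on $V^\perp$ by $e^{td/(q-d)}$. It therefore stays in $C_k$ for small $t>0$. So (10) is nonnegative, which by (4) means $\int f_{V,M_k}\,dQ\le1$.

Lemma 7, with $\epsilon=0$ and $P=Q$, now shows that $c(M_k)$ is bounded. Thus $c(M_k)<k$ for some $k$. For this $k$, (10) vanishes for every symmetric $A$ with trace zero. Hence $\int_{x\ne0}uu^\top dQ$ is a multiple of $I$, and comparing traces gives (1). ∎

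**Proof of Theorem 2.** Put $\epsilon_*:=1-1/\kappa(P)$, which lies in $(0,1)$ by Proposition 1. For $Q=(1-\epsilon)P+\epsilon H$,
$$
\kappa_V(Q)=(1-\epsilon)\kappa_V(P)+\epsilon\,\kappa_V(H).
$$
If $\epsilon<\epsilon_*$, then $(1-\epsilon)\kappa_V(P)>1$ for all $V$. So $\Sigma(Q)\in\mathbb M^+$ throughout $\mathcal U(P,\epsilon)$, and $c(\Sigma(Q))$ is bounded there by (5) and Lemma 7.

From now on let $\epsilon=\epsilon_*$. Then $\kappa_V(Q)\ge1$, with equality if, and only if, $V\in\mathcal V(P)$ and $\kappa_V(H)=0$. The latter means $H(V\setminus\{0\})=1$. With Proposition 1 this proves the first claim of (b). Such $H$ exist, and the neighborhoods increase with $\epsilon$, so $\epsilon(P)=\epsilon_*$. The other formulae in (a) follow from (3).

Let $M_k:=\Sigma(Q_k)\in\mathbb M^+$. We claim that
$$
\sup_kc(M_k)=\infty\iff\liminf_{k\to\infty}\int f_V\,dH_k=0\ \text{ for some }V\in\mathcal V(P). \tag{11}
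$$
The implication from left to right is (9), because $(1-\epsilon)\kappa_V(P)\ge1$ with equality only on $\mathcal V(P)$. Conversely, suppose that the right-hand side holds while $c(M_k)$ is bounded. Along a subsequence, $\int f_V\,dH_k\to0$ and $M_k\to M\in\mathbb M^+$. Then $\int f_{V,M_k}\,dH_k\to0$ by Lemma 6.b. By (5), dominated convergence and Lemma 6.a,
$$
1=(1-\epsilon)\int f_{V,M}\,dP<(1-\epsilon)\kappa_V(P)=1,
$$
a contradiction. This proves (11).

It remains to restate (11) in terms of cluster points. Applied to subsequences, it shows that $c(M_k)\to\infty$ if, and only if,

(C) every subsequence has a further subsequence along which $\int f_V\,dH_k\to0$ for some $V\in\mathcal V(P)$.

Now
$$
\int f_V\,dH_k=H_k\{0\}+(1-H_k\{0\})\int f_V\,d\Pi H_k, \tag{12}
$$
and on the unit sphere $f_V$ is continuous, nonnegative, and zero exactly on $V$. So (C) implies (i), and it implies (ii) when applied to a subsequence along which $\Pi H_k$ converges. Conversely, since the sphere is compact, every subsequence has a further one along which $\Pi H_k$ converges. Under (i) and (ii), the expression (12) tends to zero along it for some $V\in\mathcal V(P)$. ∎

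**Proof of Theorem 3.** Let $x,x'\sim P$ and $y,y'\sim H$ be independent, and let $Q=(1-\epsilon)P+\epsilon H$ with $0<\epsilon<1$. Then
$$
\widetilde Q=(1-\epsilon)^2\widetilde P+\big(1-(1-\epsilon)^2\big)G,
$$
where $G$ is a mixture of the distributions of $x-y$, $y-x$ and $y-y'$, with positive weights depending only on $\epsilon$. Put $\epsilon_*:=1-\kappa(\widetilde P)^{-1/2}$, so that $1-(1-\epsilon_*)^2=\epsilon(\widetilde P)$. By Theorem 2.a, there is no breakdown for $\epsilon<\epsilon_*$.

Let $\epsilon=\epsilon_*$. By (2), $\widetilde P(V)<1$ for every $V\in\mathcal V$. Hence $G(V)<1$, because $x-y\in V$ almost surely would imply $x-x'\in V$ almost surely. By Theorem 2.b, $\Sigma_{\rm s}(Q)\in\mathbb M^+$.

Now let $y_k,y_k'\sim H_k$, with corresponding mixtures $G_k$, and fix $V\in\mathcal V$. Since $f_V$ is even, $\int f_V\,dG_k\to0$ means that $Ef_V(x-y_k)\to0$ and $Ef_V(y_k-y_k')\to0$. We show that the first of these conditions forces $y_k$ to infinity.

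For all $z$ we have $\operatorname{dist}(z,V)^2\le\|z\|^2f_V(z)$. So for $r>0$ and any point $y$ with $\|y\|\le r$, the triangle inequality gives
$$
\operatorname{dist}(x-x',V)^2\le2\,(\|x\|+\|x'\|+r)^2\,\big(f_V(x-y)+f_V(x'-y)\big).
$$
Dividing by $(\|x\|+\|x'\|+r)^2$ and integrating, we obtain
$$
Ef_V(x-y_k)\ \ge\ \frac14\,E\Big[\frac{\operatorname{dist}(x-x',V)^2}{(\|x\|+\|x'\|+r)^2}\Big]\,\Pr(\|y_k\|\le r). \tag{13}
$$
The expectation on the right is positive, because $\widetilde P(V)<1$. Thus $Ef_V(x-y_k)\to0$ implies $\|y_k\|\to\infty$ in probability.

On the other hand, if $\|y_k\|\to\infty$ in probability, then the angle between $y_k-x$ and $y_k$ tends to zero in probability, so $Ef_V(x-y_k)-Ef_V(y_k)\to0$. Altogether, $\int f_V\,dG_k\to0$ is equivalent to
$$
\|y_k\|\to\infty\text{ in probability},\qquad Ef_V(y_k)\to0,\qquad Ef_V(y_k-y_k')\to0. \tag{14}
$$

By (C), $c(\Sigma_{\rm s}(Q_k))\to\infty$ if, and only if, every subsequence has a further one along which (14) holds for some $V\in\mathcal V(\widetilde P)=\mathcal V(P\ominus P)$. Apply (12) to $H_k$ and to $\widetilde H_k$, and note that
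$$
H_k\{0\}^2\le\max_xH_k\{x\}^2\le\widetilde H_k\{0\}\le\max_xH_k\{x\}.
$$
The argument following (12), applied to the pairs $(\Pi H_k,\Pi(H_k\ominus H_k))$, turns this criterion into (i)–(iii).

Finally, let $0\ne v\in V\in\mathcal V(\widetilde P)$, and let $\tau$ be uniform on $[1,2]$. Then $y_k=k\tau v$ satisfies (14). Hence $\epsilon_{\rm s}(P)=\epsilon_*$, and (3) gives the formulae in (a). ∎

This completes the proofs of the two main theorems. For the t M-functionals we repeat the argument with the functions
$$
h_{F,M}(x):=(q+\nu)\,\frac{\|\pi_Fw\|^2}{\nu+\|w\|^2},\qquad w=M^{-1/2}x,
$$
where $F$ is a linear subspace. Every solution of (6) satisfies
$$
\int h_{F,M}\,dQ=\dim F. \tag{15}
$$

**Lemma 8** *Let $\nu>0$, $Q_k\in\mathcal U(P,\epsilon)$ and $M_k\in\mathbb M^+$. Suppose that $\int h_{F,M_k}\,dQ_k\le\dim F$ whenever $F$ is spanned by eigenvectors of $M_k$ with eigenvalues below one. Suppose that the reverse inequality holds whenever $F$ is spanned by eigenvectors with eigenvalues above one.*

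*(a) If $\lambda_1(M_k)$ is unbounded, then $\epsilon\ge1/(q+\nu)$.*

*(b) If $\inf_k\lambda_q(M_k)=0$, then some proper linear subspace $V$ satisfies*
$$
(1-\epsilon)P(V)+\epsilon\ge\frac{d+\nu}{q+\nu}.
$$
*If in addition $\lambda_1(M_k)\ge1$ for all $k$, then $V$ can be chosen with $d\ge1$.*

**Proof of Lemma 8.** For (a), pass to a subsequence with $\lambda_1(M_k)\to\infty$, and let $F_k$ be spanned by one eigenvector for $\lambda_1(M_k)$. Then $h_{F_k,M_k}\to0$ pointwise and $h_{F_k,M_k}\le q+\nu$. Hence $1\le o(1)+\epsilon(q+\nu)$.

For (b), pass to a subsequence along which the $d<q$ largest eigenvalues stay away from zero, the others tend to zero, and the span $V_k$ of the first $d$ eigenvectors converges to some $V$. Here $d\ge1$ if $\lambda_1(M_k)\ge1$. Put $F_k:=V_k^\perp$. For $x\notin V$, the component of $w$ in $V_k$ stays bounded and the component in $F_k$ diverges, so $h_{F_k,M_k}(x)\to q+\nu$. Fatou's lemma gives $(1-\epsilon)(q+\nu)(1-P(V))\le q-d$, which is the assertion. ∎

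**Proof of Proposition 4.** Consider (6) first. Let $M$ be a solution, $V\in\mathcal L$ and $F=(M^{-1/2}V)^\perp$. The function $h_{F,M}$ vanishes on $V$ and is smaller than $q+\nu$ everywhere. So (15) gives $q-d<(q+\nu)(1-Q(V))$, which is (8).

If there were two solutions, we could exchange them if necessary and change coordinates so that they are $I$ and $M$ with $\lambda_1(M)>1$. Let $F$ be spanned by a corresponding unit eigenvector $e$. Then
$$
h_{F,M}(x)\le\frac{(q+\nu)(e^\top x)^2}{\lambda_1(M)\nu+\|x\|^2}\le h_{F,I}(x),
$$
and the last inequality is strict wherever $h_{F,I}(x)>0$. This is impossible, since both $h_{F,M}$ and $h_{F,I}$ have integral one.

For existence under (8), let $M_k$ minimize
$$
(q+\nu)\int\log\frac{\nu+\|x\|_M^2}{\nu+\|x\|^2}\,Q(dx)+\log\det M
$$
over the matrices with all eigenvalues in $[1/k,k]$. The derivative along $M_k^{1/2}e^{t\pi_F}M_k^{1/2}$ at $t=0$ is $\dim F-\int h_{F,M_k}\,dQ$. Eigenvalues below one may be raised and eigenvalues above one may be lowered, so Lemma 8 applies with $\epsilon=0$ and $P=Q$. By (8), the $M_k$ stay in a compact subset of $\mathbb M^+$. For large $k$ the constraint is therefore inactive, and the derivative vanishes for every line $F$. This is (6).

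For (7) we use the device of Kent & Tyler (1991). Let $Q^+$ be the distribution of $z=(x^\top,1)^\top$, and put
$$
\Gamma:=\begin{pmatrix}M+mm^\top&m\\ m^\top&1\end{pmatrix},\qquad\text{so that}\quad\|z\|_\Gamma^2=1+\|x-m\|_M^2 .
$$
The map $(m,M)\mapsto\Gamma$ is a homeomorphism onto the positive definite matrices with last diagonal entry one.

Multiplying the second equation of (7) by $M^{-1}$ and taking traces gives $\int\omega\,dQ=1$. Hence (7) is equivalent to $\int\omega\,zz^\top dQ=\Gamma$. This is equation (6) for $Q^+$, with $(q+1,\nu-1)$ in place of $(q,\nu)$. If $\nu>1$, the same trace computation shows that every solution of this equation has last diagonal entry one. If $\nu=1$, the equation is (1) for $Q^+$, and the last entry merely fixes the scale.

A proper linear subspace $V\subset\mathbb R^{q+1}$ either misses $\mathbb R^q\times\{1\}$, in which case $Q^+(V)=0$, or meets it in $L\times\{1\}$ with $L\in\mathcal L$. In the latter case $\dim L=d-1$ and $Q^+(V)=Q(L)$, and every $L\in\mathcal L$ arises in this way. So the existence condition for $Q^+$, from the first part of this proof or from Proposition 1, is exactly (8). ∎

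**Proof of Theorem 5.** *Lower bound.* Let $\epsilon$ be smaller than the stated minimum. Then
$$
(1-\epsilon)P(L)+\epsilon<\frac{\dim L+\nu}{q+\nu}\quad\text{for all }L\in\mathcal L, \tag{16}
$$
so every $Q\in\mathcal U(P,\epsilon)$ has a unique solution. For (6), these solutions stay in a compact set by (15) and Lemma 8.

For (7), suppose that a sequence of solutions $\Gamma_k$ leaves every compact set. Note that $\lambda_{q+1}(\Gamma_k)\le1\le\lambda_1(\Gamma_k)$. If $\nu>1$, apply Lemma 8, whose case (a) is excluded by $\epsilon<1/(q+\nu)$. If $\nu=1$, then $c(\Gamma_k)$ is unbounded, and we apply Lemma 7. In both cases we obtain a subspace $V\subset\mathbb R^{q+1}$ with $1\le d\le q$ and
$$
(1-\epsilon)P^+(V)+\epsilon\ge\frac{d+\nu-1}{q+\nu}.
$$
If $V$ meets $\mathbb R^q\times\{1\}$, this contradicts (16). Otherwise it contradicts $\epsilon<1/(q+\nu)$.

*Upper bound.* We use point masses, as in Maronna (1976) and Tyler (1986). If $\epsilon\ge\beta_L$, a point mass in $L$ produces a distribution violating (8).

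If $\epsilon>1/(q+\nu)$, take $H_k=\delta_{kv}$ with $v\ne0$, and suppose that the solutions $M_k$ of (6) exist and are bounded. Then $w_k:=M_k^{-1/2}kv$ diverges, and (15) with $F=\operatorname{span}(w_k)$ gives
$$
1\ge\epsilon\,(q+\nu)\frac{\|w_k\|^2}{\nu+\|w_k\|^2}\to\epsilon(q+\nu)>1,
$$
a contradiction. For (7) the same argument applies with $w_k:=\Gamma_k^{-1/2}(kv^\top,1)^\top$ and $\nu-1$ in place of $\nu$ in the denominator. ∎
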